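# Saturated Consensus over Intermittent Links: A Counterexample and a Short Proof of a Corrected Local Stability Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main theorem of Silva and Hsieh (arXiv:2605.24132), which derives bounded trajectories and local mean-square consensus from linear matrix inequalities (LMIs). The theorem cannot be proved as stated, because it is false. A two-agent network refutes it, and still violates all three conclusions once the algebraic slips in the LMIs are repaired. We give a short proof of a corrected theorem, using one quadratic identity and one stopping time. Under the repaired LMIs, the disagreement stays in the ellipsoid of the active topology with a probability that we bound explicitly from below. If the Lyapunov matrix is common to all topologies, the original conclusions hold unchanged. The convergence statements also require an outer level greater than one, and either a strict LMI or a disturbance matrix of full row rank.

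## I. Introduction

Agents with exponentially unstable dynamics and limited actuators can correct only a limited disagreement. Guarantees of consensus for such agents are therefore local: they specify a set of initial conditions and a larger set that the trajectories should not leave. Random communication complicates this picture, since the disagreement keeps growing while links are down.

For a single deterministic plant, ellipsoidal estimates under saturation are developed in [2], nested ellipsoids for finite-energy disturbances in [3], and the generalized sector condition in [4]. Mode-dependent ellipsoids for saturated Markov jump systems appear in [5]. Unbounded additive noise is known to obstruct mean-square stabilization of unstable plants with constrained inputs [6], and probabilistic reachable sets for saturated systems under such noise are computed in [7]. The closest work is that of Silva and Hsieh [1], whose Theorem 3.1 asserts confinement of every trajectory and local mean-square consensus over Markovian topologies.

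Our objective was a simpler proof of that theorem at full strength. **No such proof exists, as Example 4.1 shows.** The argument in [1] bounds the expectation of a Lyapunov function and then reads that bound as holding on every path. Some paths, however, leave the ellipsoid on which the Lyapunov inequality was established, so even the bound on the expectation fails.

We therefore prove a corrected statement, Theorem 3.1, and show in Theorem 3.2 that no other LMIs could restore the convergence claim for exponentially unstable agents when some topology has no spanning tree. The argument in [1] uses Young's inequality, a quoted sector lemma, two congruence transformations and three Schur complements. Ours evaluates the main LMI on one vector and applies Cauchy–Schwarz to the other LMI.

The ingredients are classical. The test vector makes the Schur complements explicit, the sign argument is the one behind the sector condition of [4], and stopping a Lyapunov function on exit from a level set is Kushner's method [8]. We know of no earlier correction of [1], and we use none of its lemmas.

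**Notation.** A prime denotes transposition, $\mathrm{He}(M)=M+M'$, and $*$ marks a block determined by symmetry. The subscript $(q)$ selects a row or entry. We write $\otimes$ for the Kronecker product, $t\wedge\tau=\min(t,\tau)$, and $\|w\|_2^2=\int_0^\infty\|w(t)\|^2dt$.

## II. Preliminaries and Problem Formulation

### A. Communication Graphs

There are $N$ agents and $s$ directed graphs, with adjacency entries $a_{ij}(\ell)$ and Laplacians $\mathcal L_\ell$. The active graph, or *mode*, is selected by a right-continuous Markov chain $\theta_t$ with initial distribution $\mu$. Its rate matrix $\Pi(t)=[\pi_{\ell j}(t)]$ lies in the convex hull of given rate matrices $\Pi^i=[\pi^i_{\ell j}]$, $i=1,\dots,r$.

In [1] the union of the graphs is assumed to contain a directed spanning tree. Our examples satisfy this assumption, and our proofs do not need it.

### B. Dynamical Network

The agents obey

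$$\dot x_i=Ax_i+B\,\mathrm{sat}(u_i)+Dw_i,\qquad u_i=-\sum_j a_{ij}(\theta_t)K(x_i-x_j),\tag{1}$$

where $\mathrm{sat}$ clips each entry to $[-u_{\max},u_{\max}]$. Initial states and disturbances are deterministic, and $\|w_i\|_2^2<\rho$ for each $i$. The stacked disturbance thus satisfies $\|w\|_2^2<N\rho$.

### C. Consensus as a Stability Problem

As in [1], let $U=[\mathbf 1\;\;{-I_{N-1}}]$ and $W=[\mathbf 0\;\;{-I_{N-1}}]'$, and let $z=(U\otimes I)x$ stack the differences $x_1-x_{i+1}$. Put

$$\bar B=U\otimes B,\quad \bar D=U\otimes D,\quad K_\ell=\mathcal L_\ell W\otimes K,\quad A_\ell=I_{N-1}\otimes A-\bar BK_\ell,$$

and $\Phi(u)=u-\mathrm{sat}(u)$. Since $x=\mathbf 1\otimes x_1+(W\otimes I)z$ and $\mathcal L_\ell\mathbf 1=0$,

$$\dot z=f_{\theta_t}(z,w),\qquad f_\ell(z,w)=A_\ell z+\bar B\,\Phi(K_\ell z)+\bar Dw.\tag{2}$$

*Mean-square consensus* means that $\mathbb E\|z(t)\|^2\to0$ for every $\mu$.

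Given matrices $P_\ell=Y_\ell^{-1}>0$, define

$$\mathscr E(P_\ell,\sigma)=\{z:z'P_\ell z\le\sigma\},\qquad \mathscr R(\sigma)=\bigcap_\ell\mathscr E(P_\ell,\sigma),$$

and, along a trajectory,

$$V_t=z'P_{\theta_t}z,\qquad \mathscr DV_t=2z'P_{\theta_t}f_{\theta_t}(z,w)+\sum_j\pi_{\theta_tj}(t)\,z'P_jz.$$

We use Dynkin's formula in the following form: for every constant $c\ge 0$,

$$e^{ct}V_t-V_0-\int_0^te^{c\nu}(\mathscr DV_\nu+cV_\nu)\,d\nu\quad\text{is a martingale.}\tag{3}$$

Indeed, $m_j(t)=\mathbf 1_{\{\theta_t=j\}}-\int_0^t\pi_{\theta_\nu j}(\nu)\,d\nu$ is a martingale by Kolmogorov's forward equation. By the product rule, the process in (3) equals $\sum_j\int_0^te^{c\nu}z'P_jz\,dm_j$. These integrands are continuous, adapted, and bounded by deterministic constants on bounded intervals.

### D. The Statement under Study

For a matrix $X$ and a scalar $\delta$, let

$$M^i_\ell(X,\delta)=\begin{bmatrix}\mathrm{He}(A_\ell Y_\ell)+\pi^i_{\ell\ell}Y_\ell&*&*&*\\ S\bar B'+X&-2S&*&*\\ \sqrt\rho\,\bar D'&0&-\delta I&*\\ (R^i_\ell)'&0&0&-Q_\ell\end{bmatrix}.$$

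Here $S>0$, $R^i_\ell$ is the block row $\big[\sqrt{\pi^i_{\ell j}}\,Y_\ell\big]_{j\ne\ell}$, and $Q_\ell=\mathrm{diag}(Y_j)_{j\ne\ell}$. For given $\rho,\eta>0$, Theorem 3.1 of [1] assumes, for all $i,\ell,q$,

$$M^i_\ell\big(-X_\ell,\;(\gamma-1)/\gamma\big)\le0,\tag{4}$$

$$\begin{bmatrix}Y_\ell&*\\(K_\ell Y_\ell-X_\ell)_{(q)}&\gamma u_{\max}^2\end{bmatrix}\ge0.\tag{5}$$

It makes three claims.

- **(C1)** With $\gamma=1/(1+N\rho\eta)$, no trajectory from $\mathscr R(1)$ leaves $\mathscr R(\gamma^{-1})$.
- **(C2)** With $\gamma=1/(N\rho\eta)$, no trajectory from $z(0)=0$ leaves $\mathscr R(\gamma^{-1})$.
- **(C3)** With $w=0$, mean-square consensus is reached from all of $\mathscr R(1)$.

The hypotheses need three algebraic repairs.

1. Inequality (4) forces $\gamma\ge1$, so (C1) is vacuous as printed. The derivation in [1], and its inequality (20), correspond to $\delta=\rho\eta$.
2. The sign of $X_\ell$ in (4) must be reversed. It comes from the assertion that $\Phi(u)(\Phi(u)+\vartheta)\le0$ whenever $|u-\vartheta|\le u_{\max}$, which fails at $u=\vartheta=2u_{\max}$.
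3. The sector argument in [1] uses a diagonal multiplier $S^{-1}$, although the theorem does not say so.

The repaired form of (4) is therefore

$$M^i_\ell(X_\ell,\rho\eta)\le0\ \text{ for all }i,\ell,\qquad S>0\text{ diagonal}.\tag{6}$$

Our counterexample does not exploit these slips. It satisfies (6) strictly, with $X_\ell=0$ and $S=I$.

## III. Main Results

We first prove what (5) and (6) do guarantee. We then show why the original convergence claim is out of reach, and derive two consequences for design.

**Theorem 3.1.** *Let $\rho,\eta,\gamma>0$, and assume (5) and (6). Define*

$$\tau=\inf\{t\ge0:V_t>\gamma^{-1}\},\qquad\beta=\mathbb EV_0+\eta\|w\|_2^2.$$

*Then, for every $\mu$, every admissible $\Pi(\cdot)$ and every $t\ge0$,*

$$\gamma^{-1}\Pr\{\tau\le t\}\;\le\;\mathbb EV_{t\wedge\tau}\;\le\;\beta.\tag{7}$$

*Moreover:*

*(i) If $\gamma=1/(1+N\rho\eta)$ and $z(0)\in\mathscr R(1)$, then with probability at least $1-\gamma\beta>0$ we have $z(t)\in\mathscr E(P_{\theta_t},\gamma^{-1})$ for all $t\ge0$.*

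*(ii) The same holds if $\gamma=1/(N\rho\eta)$ and $z(0)=0$.*

*(iii) Let $\gamma<1$, $w=0$ and $z(0)\in\mathscr R(1)$. Suppose that (6) is strict or that $D$ has full row rank. Then $\Pr\{\tau=\infty\}\ge1-\gamma$, and $z(t)\to0$ almost surely on this event. Also, for some $c>0$,*

$$\mathbb E[V_t\mid\tau=\infty]\le \frac{e^{-ct}}{1-\gamma}.$$

*(iv) If $Y_1=\dots=Y_s$, then $\tau=\infty$ on every trajectory in cases (i)–(iii). Hence (C1) and (C2) hold, and (C3) holds under the hypotheses of (iii).*

*Proof.* Fix $i$, $\ell$ and vectors $z,w$. Put $\varphi=\Phi(K_\ell z)$, $h=(K_\ell-X_\ell P_\ell)z$, and

$$\xi=\Big(P_\ell z,\;\;S^{-1}\varphi,\;\;w/\sqrt\rho,\;\;\big(\sqrt{\pi^i_{\ell j}}\,P_jz\big)_{j\ne\ell}\Big).$$

With $M=M^i_\ell(X_\ell,\rho\eta)$, multiplying out gives

$$\xi'M\xi=2z'P_\ell f_\ell(z,w)+\sum_j\pi^i_{\ell j}z'P_jz-\eta\|w\|^2+2\varphi'S^{-1}\big(\mathrm{sat}(K_\ell z)-h\big).\tag{8}$$

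Here the blocks $R^i_\ell$ and $Q_\ell$ contribute $(2-1)\sum_{j\ne\ell}\pi^i_{\ell j}z'P_jz$, and we used $X_\ell P_\ell z-\varphi=\mathrm{sat}(K_\ell z)-h$.

Suppose that $z'P_\ell z\le\gamma^{-1}$. Cauchy–Schwarz for the form (5), applied to $(P_\ell z,0)$ and $(0,1)$, gives

$$h_{(q)}^2\le\gamma u_{\max}^2\,z'P_\ell z\le u_{\max}^2.$$

Wherever $\varphi_{(q)}\ne0$, we have $\mathrm{sat}(K_\ell z)_{(q)}=u_{\max}\,\mathrm{sign}\,\varphi_{(q)}$. Since $S$ is diagonal, the last term of (8) is therefore nonnegative. Using $M\le0$ and averaging over $i$ with the weights of $\Pi(t)$, we obtain

$$\mathscr DV_t\le\eta\|w(t)\|^2\qquad\text{for }t<\tau.\tag{9}$$

Stopping (3) at $t\wedge\tau$, with $c=0$, gives $\mathbb EV_{t\wedge\tau}\le\beta$. By right-continuity, $V_\tau\ge\gamma^{-1}$ when $\tau$ is finite. This proves (7), and so $\Pr\{\tau<\infty\}\le\gamma\beta$. In cases (i) and (ii), $\|w\|_2^2<N\rho$ gives $\gamma\beta<1$, which proves both.

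In case (iii), $\gamma\beta\le\gamma<1$. Furthermore, at $w=0$ we have $\xi'M\xi\le-c\,z'P_\ell z$ for some $c>0$ independent of $i,\ell,z$:

- If (6) is strict, this holds because $P_\ell z$ is a block of $\xi$.
- If $D$ has full row rank, then $\bar D'$ is injective. Changing $w$ from $0$ to $\bar D'P_\ell z/\eta$ raises (8) by $\|\bar D'P_\ell z\|^2/\eta$ and leaves it nonpositive, which gives the bound.

Thus (9) improves to $\mathscr DV_t\le-cV_t$. By (3), $e^{c(t\wedge\tau)}V_{t\wedge\tau}$ is a nonnegative supermartingale. It is therefore almost surely bounded and has expectation at most $1$. Restricting to $\{\tau=\infty\}$ proves (iii).

In case (iv), the sum in $\mathscr DV$ vanishes, so $\mathscr DV=\dot V$ almost everywhere. Integrating (9) gives $V_{t\wedge\tau}\le\beta<\gamma^{-1}$ on every path, and hence $\tau=\infty$. ∎

Some strictness is needed in (iii). With one mode and $A,B,D,K,X_1$ all zero, (5) and (6) hold while $z$ stays constant.

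The next result does not involve any LMIs.

**Theorem 3.2.** *Suppose that $A$ has an eigenvalue $\lambda$ with $a=\mathrm{Re}\,\lambda>0$, that the graph of some mode $\ell$ has no directed spanning tree, and that $\mu_\ell>0$. Let $w=0$. Then for every gain $K$ there are arbitrarily small $z(0)$ for which $\mathbb E\|z(t)\|^2\to\infty$.*

*Proof.* Graph $\ell$ has two distinct strongly connected components $\mathcal I,\mathcal J$ that receive no edges from outside. If there were only one such component, its vertices would reach all others.

Take a left eigenvector $v^*A=\lambda v^*$ and an arbitrarily small real vector $\zeta$ with $v^*\zeta\ne0$. Start the agents of $\mathcal I$ at $\zeta$ and all others at $0$. For $i\in\mathcal I$ and $j\in\mathcal J$, put $y=v^*(x_i-x_j)$.

The rates are bounded, so for every $T$ the chain stays in mode $\ell$ throughout $[0,T]$ with positive probability. On this event the inputs in $\mathcal I$ and $\mathcal J$ vanish up to time $T$, so $|y(T)|=e^{aT}|v^*\zeta|$. At all times, saturation gives $|\dot y-\lambda y|\le b$ for a constant $b$. Variation of constants yields

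$$|y(t)|\ge e^{a(t-T)}\big(|y(T)|-b/a\big),\qquad t\ge T.$$

Choose $T$ so that the bracket is positive. Then $\mathbb E|y(t)|^2\to\infty$. ∎

The network simulated in [1, Section IV] has a $2\times2$ matrix $A$ with $\det A=-0.29$, hence a positive eigenvalue, and it has $\mathcal L_2=0$. By Theorem 3.2, its region of mean-square convergence contains no neighborhood of consensus, whatever the gain.

### A. Consequences for Design

*1) Confinement to the intersection.* One further LMI converts the bound for the active ellipsoid into a bound for the set used in (C1) and (C2).

**Corollary 3.3.** *Assume (5), (6), and $Y_\ell\le\kappa Y_j$ for all $\ell,j$, where $\kappa\ge1$. Then*

$$\Pr\{z(t)\in\mathscr R(\gamma^{-1})\text{ for all }t\ge0\}\ge1-\kappa\gamma\beta.$$

*Proof.* Inequality (5) remains true with $\kappa\gamma$ in place of $\gamma$, and (6) does not involve $\gamma$. Apply (7) with $\kappa\gamma$, and use $z'P_jz\le\kappa V_t$. ∎

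*2) Synthesis of the gain.* The change of variables in [1, Corollary 3.3] already imposes a common Lyapunov matrix.

**Corollary 3.4.** *In (5) and (6), substitute $Y_\ell=I_{N-1}\otimes F$ and $K_\ell Y_\ell=\mathcal L_\ell W\otimes\bar K$. If the resulting LMIs in $F>0$, $\bar K$, $S$ and $X_\ell$ are feasible, then Theorem 3.1(iv) applies with $K=\bar KF^{-1}$.*

*Proof.* For this gain, $(\mathcal L_\ell W\otimes K)(I_{N-1}\otimes F)=\mathcal L_\ell W\otimes\bar K$. ∎

**Remark 1.** A common matrix is a real restriction. By Theorem 3.2, it is incompatible with the hypotheses of (iii) when the agents are exponentially unstable and some graph has no spanning tree. Parts (i)–(iii) can still apply to such networks, as the examples below show.

## IV. Examples

Both examples use two scalar agents with $A=B=1$, $K=2$, constant rates, and

$$\mathcal L_1=\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad\mathcal L_2=0.$$

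Then $A_1=-3$, $A_2=1$, and $z=x_1-x_2$ satisfies

$$\dot z=z-2\,\mathrm{sat}(2z)\,\mathbf 1_{\{\theta_t=1\}}+D(w_1-w_2).\tag{10}$$

Take $X_\ell=0$ and $S=\sigma I$. For $\delta>0$, a Schur complement shows that $M_\ell(0,\delta)<0$ exactly when

$$2A_\ell P_\ell+\sum_j\pi_{\ell j}P_j+\Big(\sigma+\frac{2\rho D^2}{\delta}\Big)P_\ell^2<0.\tag{11}$$

Condition (5) reduces to $4Y_1\le\gamma u_{\max}^2$.

**Example 4.1 (Theorem 3.1 of [1] is false).** Let

$$D=\sigma=\eta=1,\quad\rho=\tfrac13,\quad u_{\max}=4,\quad P_1=\tfrac12,\quad P_2=1,\quad\Pi=\begin{bmatrix}-1&1\\12&-12\end{bmatrix}.$$

At $\delta=\frac13$, the left side of (11) is $-\frac74$ in mode 1 and $-1$ in mode 2. Condition (5) holds for every $\gamma\ge\frac12$. Consequently:

- For $\gamma=1/(N\rho\eta)=\frac32$, we have $(\gamma-1)/\gamma=\rho\eta=\frac13$. The printed hypotheses (4), (5) and the repaired hypothesis (6) all hold.
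- For $\gamma=1/(1+N\rho\eta)=\frac35$, the repaired hypotheses (5), (6) hold.

Here $\mathscr R(1)=[-1,1]$. Consider either of two experiments:

- **(a)** $z(0)=\frac12$ and $w=0$.
- **(b)** $z(0)=0$, $w_2=0$, and $w_1=\frac12$ on $[0,1]$ and zero afterwards. The energy of $w_1$ is $\frac14<\rho$.

Equation (10) has the form $\dot z=g(t)z+w_1$ with $-3\le g(t)\le1$. In both experiments, therefore, $z(1)\ge e^{-3}/2$ on every path.

For every $\mu$, the chain stays in mode 2 throughout $[1,7]$ with some probability $p_0>0$. On this event, $z(7)\ge e^3/2>10$. Afterwards $\dot z\ge z-8$ in both modes, so $z(t)\ge8+2e^{t-7}$. Hence

$$\Pr\{z(t)\to\infty\}\ge p_0,\qquad\mathbb E\,z(t)^2\ge4p_0\,e^{2(t-7)}\quad(t\ge7).$$

Experiment (b) refutes (C2) and experiment (a) refutes (C3), under both the printed and the repaired hypotheses. Experiment (a) also refutes (C1) under the repaired hypotheses. Reading confinement as a bound on $\mathbb EV_t$ does not help, since $\mathbb EV_t\to\infty$.

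In contrast, Theorem 3.1 applies to (a) with $\gamma=\frac35$ and $\beta\le\frac14$. It guarantees $z(t)\to0$ with probability at least $0.85$.

**Example 4.2 (the exit bound is sharp).** Fix $\rho,\eta>0$, $\gamma=1/(1+2\rho\eta)$ and $0<\varepsilon<1$. Let

$$D=0,\quad\sigma=P_1=\pi_{12}=\varepsilon,\quad P_2=1,\quad\pi_{21}=\frac{2(1+\varepsilon)}{1-\varepsilon},\quad u_{\max}^2=\frac4{\gamma\varepsilon}.$$

The left side of (11) is $-5\varepsilon-\varepsilon^2+\varepsilon^3$ in mode 1 and $-\varepsilon$ in mode 2. Thus (6) holds strictly, and (5) holds by the choice of $u_{\max}$.

Start from $\theta_0=2$ and $z(0)=1$ with $w=0$, so that $\beta=1$. Until the first jump, $V_t=e^{2t}$. Hence $\tau$ is finite whenever that jump comes after time $\frac12\log\gamma^{-1}$. Together with (7), this gives

$$\gamma^{(1+\varepsilon)/(1-\varepsilon)}\le\Pr\{\tau<\infty\}\le\gamma.$$

Letting $\varepsilon\to0$ shows that the bound $\Pr\{\tau<\infty\}\le\gamma\beta$ cannot be improved by any constant factor.

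## V. Conclusions

The main theorem of [1] fails because a link outage of any length can occur with positive probability, after which a saturated input may be unable to recover an unstable disagreement. The repaired LMIs instead bound the probability of leaving the active ellipsoid, and this follows from identity (8) and a stopping argument. With a common Lyapunov matrix, the same proof gives the original confinement claims, and it gives mean-square consensus under the additional hypotheses of Theorem 3.1(iii).
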